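\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Bayesian prediction without a prior:\\
a short proof of conditional identity in distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the predictive distributions of a sequence $(X_n)$ obey the recursion
$\sigma_{n+1}=q_n\sigma_n+(1-q_n)\alpha_n(X_{n+1})$, where $\alpha_n$ is a kernel and the weight $q_n$ depends on $X_1,\ldots,X_n$. Berti, Dreassi, Leisen, Pratelli and Rigo found conditions on the kernels under which $(X_n)$ is conditionally identically distributed. We prove their theorem by a single induction, whose step consists in using one identity twice. The proof needs only elementary properties of conditional expectation and works on any measurable space. The same identity gives the converse when $q_n<1$. Short proofs are also given for their theorems on stable predictives and on the limit of $\sigma_n$.

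\medskip
\noindent\textbf{MSC:} Primary 60G25, 62F15; secondary 60G09, 60G42.

\noindent\textbf{Keywords:} Conditional identity in distribution, Kernel, Martingale, Predictive distribution, Recursive update.
\end{abstract}

\section{Introduction}

A forecaster observes $X_1,X_2,\ldots$, with values in a measurable space $(S,\B)$, and announces at each time a distribution for the next observation. Her announcements form a \emph{strategy} $\sigma=(\sigma_0,\sigma_1,\ldots)$, in the terminology of \cite{DS}. Thus, $\sigma_0$ and $\sigma_n(x)$, for $x\in S^n$, are probability measures on $\B$, and $\sigma_n(x)(A)$ is measurable in $x$ for every $A\in\B$. We realize $(X_n)$ as the coordinate process on $S^\infty$. By the Ionescu-Tulcea theorem, exactly one probability $P_\sigma$ on $\B^\infty$ makes $\sigma_0$ the law of $X_1$ and $\sigma_n(X_1,\ldots,X_n)$ the conditional law of $X_{n+1}$ given the past.

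\subsection{Motivations}

Choosing $\sigma$ directly spares the forecaster the choice of a prior, but she is then left to check that $P_\sigma$ has the properties she wants. The property adopted in \cite{BDLPR}, \cite{BDPR} is that $(X_n)$ be \emph{conditionally identically distributed} (c.i.d.): what she announces at time $n$ should be the correct prediction for every later observation.

The main theorem of \cite{BDLPR} establishes this property for a large class of recursive strategies. Special cases include Dirichlet sequences, exponential smoothing, and versions of both based on nested partitions; see \cite{REV} for a survey. Our aim is a simpler proof of that theorem. Theorem numbers and comparisons refer to the arXiv version of \cite{BDLPR}, dated April 2021.

\subsection{Kernels}

By a \emph{kernel} we mean a family $\alpha=\{\alpha(y):y\in S\}$ of probability measures on $\B$ with $\alpha(y)(A)$ measurable in $y$ for every $A\in\B$. Take a probability measure $\nu$ on $\B$, kernels $\alpha_0,\alpha_1,\ldots$, and measurable weights $q_n:S^n\to[0,1]$, with $q_0$ a constant. The strategies in question are
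\begin{equation}\label{rec}
\sigma_0=\nu,\qquad
\sigma_{n+1}(x,y)=q_n(x)\,\sigma_n(x)+(1-q_n(x))\,\alpha_n(y),
\end{equation}
where $n\ge0$, $x\in S^n$ and $y\in S$. According to \cite[Th.~2]{BDLPR}, they make $(X_n)$ c.i.d.\ if, for all $n\ge0$ and $A\in\B$,
\begin{equation}\label{hyp}
\begin{gathered}
\int\alpha_0(z)(A)\,\nu(dz)=\nu(A),\\
\int\alpha_{n+1}(z)(A)\,\alpha_n(y)(dz)=\alpha_n(y)(A)
\quad\text{for $\nu$-almost all }y.
\end{gathered}
\end{equation}

\subsection{Our contribution}

The only earlier proof we know of in this generality is that of \cite{BDLPR}. It has the following steps:
\begin{itemize}
\item solve \eqref{rec}, writing $\sigma_n$ as a mixture of $\nu,\alpha_0(x_1),\ldots,\alpha_{n-1}(x_n)$;
\item show that $\nu$ is invariant under every $\alpha_n$;
\item choose one exceptional set in \eqref{hyp} for all $A$, using that $\B$ is countably generated, and then shrink its complement infinitely many times to get a set of full measure which no kernel can leave;
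\item extend \eqref{hyp}, on that set, from consecutive kernels to all pairs $\alpha_j,\alpha_n$ with $j<n$;
\item deduce, term by term, that $\sigma_n$ is invariant under $\alpha_n$, and apply the characterization of c.i.d.\ strategies in \cite[Th.~3.1]{BPR12}.
\end{itemize}
Each of the first four steps involves an induction of its own.

We omit those four steps altogether. The new observation is that, once $\sigma_n$ is invariant under $\alpha_n$, \emph{both} terms on the right of \eqref{rec} can be expressed through one random variable. The resulting identity, \eqref{key} below, gives the martingale property when it is conditioned on the past. It gives the invariance of $\sigma_{n+1}$ under $\alpha_{n+1}$ when that random variable is zero. This is the whole proof of Theorem \ref{main}.

Some ingredients are borrowed. The invariance of $\sigma_n$ under $\alpha_n$ is the intermediate goal in \cite{BDLPR} too, and the link between c.i.d.\ sequences and martingales comes from \cite{BPR04}. The use of $X_n\sim\nu$ to discard $\nu$-null sets occurs in the proof of \cite[Th.~7]{KBDS}, which concerns exchangeability for one fixed kernel with P\'olya weights and works with the explicit mixture. The strategies \eqref{rec} with one fixed kernel and general weights go back to \cite{BDPR}.

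Sections \ref{stable} and \ref{asym} are not needed for Theorem \ref{main}. They give short proofs of the companion results \cite[Th.~10, 15, 16]{BDLPR}, one of them under weaker assumptions.

\section{Preliminaries}

\subsection{Notation}

Unless stated otherwise, $(S,\B)$ is arbitrary. Expectations $E$ and the abbreviation ``a.s.'' refer to $P_\sigma$. We write $\F_n$ for the $\sigma$-field generated by $X_1,\ldots,X_n$, with $\F_0$ trivial, and we regard $\sigma_n$ and $q_n$ as evaluated at $(X_1,\ldots,X_n)$.

The letters $f$ and $g$ denote bounded measurable functions on $S$. For a probability measure $\lambda$ and a kernel $\alpha$, put
\[
\lambda(f)=\int f\,d\lambda\qquad\text{and}\qquad
\alpha f(y)=\int f(z)\,\alpha(y)(dz).
\]
Then $\alpha f$ is bounded and measurable, and $\sigma_n(f)=E\{f(X_{n+1})\mid\F_n\}$ a.s. Since $f$ is a uniform limit of simple functions, \eqref{hyp} is equivalent to
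\begin{equation}\label{hypf}
\nu(\alpha_0f)=\nu(f)\qquad\text{and}\qquad
\alpha_n(f-\alpha_{n+1}f)=0\quad\nu\text{-a.s.}
\end{equation}
for all $n$ and $f$. The exceptional sets are allowed to depend on $A$ in \eqref{hyp} and on $f$ in \eqref{hypf}.

\subsection{Conditional identity in distribution}\label{cid}

Following \cite{BPR04} (see also \cite{K}), we call $(X_n)$, or $P_\sigma$, c.i.d.\ if
\[
E\{f(X_{k+1})\mid\F_n\}=\sigma_n(f)\quad\text{a.s.\ for all }k\ge n\ge0\text{ and all }f.
\]
By the tower property, the left side equals $E\{\sigma_k(f)\mid\F_n\}$. So the definition says exactly that $(\sigma_n(f):n\ge0)$ is a martingale for every $f$.

\section{Convex combinations of kernels}

\begin{thm}[{\cite[Th.~2]{BDLPR}}]\label{main}
If $\sigma$ is given by \eqref{rec} and condition \eqref{hyp} holds, then $P_\sigma$ is c.i.d.
\end{thm}

\begin{proof}
We show by induction on $n$ that
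\begin{equation}\label{ind}
X_{n+1}\sim\nu\qquad\text{and}\qquad
\sigma_n(f)=\sigma_n(\alpha_nf)\ \text{ a.s., for each }f.
\end{equation}
For $n=0$, this follows from $\sigma_0=\nu$ and the first part of \eqref{hypf}. Assume \eqref{ind} for some $n$ and put $U_f=\alpha_nf(X_{n+1})$. Then $\sigma_n(f)=\sigma_n(\alpha_nf)=E(U_f\mid\F_n)$ a.s., so that \eqref{rec} becomes
\begin{equation}\label{key}
\sigma_{n+1}(f)=q_n\,E(U_f\mid\F_n)+(1-q_n)\,U_f\qquad\text{a.s., for each }f.
\end{equation}

First, condition \eqref{key} on $\F_n$. Since $q_n$ is $\F_n$-measurable,
\begin{equation}\label{mart}
E\{\sigma_{n+1}(f)\mid\F_n\}=E(U_f\mid\F_n)=\sigma_n(f)\qquad\text{a.s.}
\end{equation}
Taking expectations gives $Ef(X_{n+2})=Ef(X_{n+1})$, so $X_{n+2}\sim\nu$.

Second, apply \eqref{key} to $g=f-\alpha_{n+1}f$. We have $\alpha_ng=0$ $\nu$-a.s.\ by \eqref{hypf}, and $X_{n+1}\sim\nu$, so $U_g=0$ a.s. Hence $\sigma_{n+1}(g)=0$ a.s., that is, $\sigma_{n+1}(f)=\sigma_{n+1}(\alpha_{n+1}f)$ a.s.

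The induction is complete. Thus \eqref{mart} holds for all $n$ and $f$, which means that $P_\sigma$ is c.i.d.
\end{proof}

The usual way to meet condition \eqref{hyp} is to condition $\nu$ on a filtration.

\begin{cor}[{\cite[Cor.~3]{BDLPR}}]\label{filt}
Let $\G_0\subset\G_1\subset\ldots$ be sub-$\sigma$-fields of $\B$. If each $\alpha_n$ is a conditional distribution of $\nu$ given $\G_n$, then the strategy \eqref{rec} makes $(X_n)$ c.i.d.
\end{cor}

\begin{proof}
Here $\alpha_nf=E_\nu(f\mid\G_n)$ $\nu$-a.s.\ for each $f$, and \eqref{hypf} is the tower property under $\nu$.
\end{proof}

\begin{ex}[Nested partitions; {\cite[Ex.~13]{BDPR}}]\label{part}
Let $\HH_0,\HH_1,\ldots$ be countable measurable partitions of $S$, each refining the one before, whose cells have positive $\nu$-measure. Put $\alpha_n(y)=\nu(\cdot\mid H)$ for $y\in H\in\HH_n$. Corollary \ref{filt} applies, with $\G_n$ generated by $\HH_n$.
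\end{ex}

We add two by-products of the proof of Theorem \ref{main}.

\begin{rem}[The converse]
\emph{If $\sigma$ is given by \eqref{rec}, $P_\sigma$ is c.i.d., and $q_n<1$ a.s.\ for all $n$, then \eqref{hyp} holds.}

Indeed, every $X_n$ has law $\nu$, and conditioning \eqref{rec} on $\F_n$ gives $(1-q_n)\,\sigma_n(f-\alpha_nf)=0$ a.s. Therefore \eqref{ind} and \eqref{key} hold for all $n$. The case $n=0$ of \eqref{ind} yields the first part of \eqref{hypf}. Next, for $g=f-\alpha_{n+1}f$,
\[
0=\sigma_{n+1}(g)=q_n\,E(U_g\mid\F_n)+(1-q_n)\,U_g\qquad\text{a.s.}
\]
Conditioning on $\F_n$ shows that $E(U_g\mid\F_n)=0$, and then $U_g=0$ a.s. Since $X_{n+1}\sim\nu$, this is the second part of \eqref{hypf}.

For one fixed kernel and P\'olya weights on a standard Borel space, more is known: a c.i.d.\ sequence is then exchangeable \cite[Prop.~4.15]{CSS}.
\end{rem}

\begin{rem}[Side information]
Let $(X_n)$ be adapted to any filtration $(\F_n)$, on any probability space, and let $q_n$ be $\F_n$-measurable with values in $[0,1]$. Suppose the measures $\sigma_n$ produced by the recursion \eqref{rec} satisfy $\sigma_n=P(X_{n+1}\in\cdot\mid\F_n)$. Under \eqref{hyp}, the same proof shows that $(X_n)$ is c.i.d.\ with respect to $(\F_n)$. Enlarging the filtration is one of the extensions suggested in \cite[Sect.~6]{BDLPR}.
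\end{rem}

\section{Stable predictives}\label{stable}

Let $S=\mathbb{R}$ and $0<\gamma\le2$. For $a\in\mathbb{R}$ and $b\ge0$, write $\St(a,b)$ for the law with characteristic function $t\mapsto\exp(iat-b\abs{t}^\gamma/2)$. It is the law of $a+b^{1/\gamma}Z$ when $Z\sim\St(0,1)$, and both parameters add under convolution. Note that $\St(a,0)=\delta_a$. Given numbers $0=u_0<u_1<\ldots<u$, the second class of strategies in \cite{BDLPR} is
\begin{equation}\label{st}
\begin{gathered}
\sigma_n(x)=\St\bigl(m_n(x),\,u-u_n\bigr),\qquad\text{where}\\
m_0=0,\qquad m_{n+1}(x,y)=m_n(x)+
\Bigl(\frac{u_{n+1}-u_n}{u-u_n}\Bigr)^{1/\gamma}\bigl(y-m_n(x)\bigr).
\end{gathered}
\end{equation}
The representation used in the next proof appears in \cite[Ex.~12]{BDLPR}, where it serves to find the finite dimensional distributions. We only point out that it also proves the theorem.

\begin{thm}[{\cite[Th.~10]{BDLPR}}]\label{stcid}
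The strategy \eqref{st} makes $(X_n)$ c.i.d.
\end{thm}

\begin{proof}
The variable $Z_{n+1}=(X_{n+1}-m_n)/(u-u_n)^{1/\gamma}$ is $\F_{n+1}$-measurable and has conditional law $\St(0,1)$ given $\F_n$. Hence, for each $n$, the sequence $Z_{n+1},Z_{n+2},\ldots$ is i.i.d.\ and independent of $\F_n$. Since $m_i-m_{i-1}=(u_i-u_{i-1})^{1/\gamma}Z_i$, for $k\ge n$ we have
\[
X_{k+1}=m_n+\sum_{i=n+1}^k(u_i-u_{i-1})^{1/\gamma}Z_i+(u-u_k)^{1/\gamma}Z_{k+1}.
\]
Adding the parameters, the law of $X_{k+1}$ given $\F_n$ is $\St(m_n,u-u_n)=\sigma_n$.
\end{proof}

\section{Asymptotics}\label{asym}

Let now $S$ be a Borel subset of a Polish space, with its Borel $\sigma$-field. If $P_\sigma$ is c.i.d., there is a random probability measure $\mu$ such that
\[
\sigma_n\to\mu\ \text{ weakly a.s.}\qquad\text{and}\qquad
\sigma_n(A)\to\mu(A)\ \text{ a.s., for each }A\in\B.
\]
This $\mu$ is also the a.s.\ weak limit of the empirical measures; see \cite[Sect.~2]{BPR04}. We write $\norm{\lambda_1-\lambda_2}=\sup_{A\in\B}\abs{\lambda_1(A)-\lambda_2(A)}$ for the total variation distance, and $\mathcal{U}(\HH)$ for the supremum of the diameters of the cells of a partition $\HH$.

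The next result contains \cite[Th.~15]{BDLPR}. There, absolute continuity in (b) is derived from \cite[Th.~1]{BPR13}. Part (c) is sketched by reference to \cite[Th.~3]{BDPRb}, assuming $a\le q_n\le1-c_n$ a.s.\ for constants $a>0$ and $c_n\ge0$ with $\sum_nc_n^2=\infty$. Neither of those theorems is needed below, and neither is the lower bound $a$.

\begin{thm}\label{lim}
Let $\sigma$ be given by \eqref{rec}.
\begin{itemize}
\item[(a)] If $x\in S^\infty$ and $\sum_n(1-q_n(x_1,\ldots,x_n))<\infty$, then $\sigma_n(x_1,\ldots,x_n)$ converges in total variation.
\item[(b)] In Example \ref{part}, one has $\norm{\sigma_n-\mu}\to0$ and $\mu\ll\nu$ a.s.\ on the event $\{\sum_n(1-q_n)<\infty\}$.
\item[(c)] In Example \ref{part}, if $\mathcal{U}(\HH_n)\to0$, then $\mu$ is a point mass a.s.\ on the event $D=\{\sum_n(1-q_n)^2=\infty\}$.
\end{itemize}
\end{thm}

\begin{proof}
(a) By \eqref{rec}, $\norm{\sigma_{n+1}-\sigma_n}\le1-q_n$, and the total variation metric is complete.

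(b) The limit in (a) agrees a.s.\ with the weak limit $\mu$. Every $\sigma_n$ vanishes on the $\nu$-null sets, and so does a total variation limit.

(c) Fix $k$ and $H\in\HH_k$, and let $M_n=\sigma_n(H)$. For $n\ge k$ we have $\alpha_n(y)(H)=1_H(y)$, so that
\[
\abs{M_{n+1}-M_n}=(1-q_n)\,\abs{1_H(X_{n+1})-M_n}\ge(1-q_n)\min(M_n,1-M_n).
\]
As $(M_n)$ is a $[0,1]$-valued martingale, orthogonality of its increments gives $E\sum_n(M_{n+1}-M_n)^2\le1$. Since $M_n\to\mu(H)$ a.s., this forces $\mu(H)\in\{0,1\}$ a.s.\ on $D$. There are countably many cells in all. Hence, a.s.\ on $D$, every $\HH_k$ has a cell of $\mu$-measure one. The intersection of these cells has $\mu$-measure one and diameter zero, so it is a single point.
\end{proof}

It remains to treat the stable predictives.

\begin{thm}[{\cite[Th.~16]{BDLPR}}]
Let $\sigma$ be given by \eqref{st} and let $u^*=\sup_nu_n$. Then $m_n$ converges a.s.\ to a random variable with law $\St(0,u^*)$. At each point of $S^\infty$ where $m_n$ has a finite limit $m$,
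\[
\sigma_n\longrightarrow\St(m,u-u^*)\quad\text{weakly},
\]
and the convergence is in total variation if $u^*<u$.
\end{thm}

\begin{proof}
By the proof of Theorem \ref{stcid}, $m_n=\sum_{i=1}^n(u_i-u_{i-1})^{1/\gamma}Z_i\sim\St(0,u_n)$. The first claim follows from L\'evy's theorem that a series of independent real random variables which converges in law converges a.s.\ \cite[Th.~9.7.1]{D}.

Now fix a point at which $m_n\to m\in\mathbb{R}$. Put $s_n=(u-u_n)^{1/\gamma}$ and $s=(u-u^*)^{1/\gamma}$, and let $Z\sim\St(0,1)$. Then $\sigma_n$ is the law of $m_n+s_nZ$, which tends to $m+sZ$. This gives weak convergence. Moreover, $Z$ has a continuous density $h$, because its characteristic function is integrable. If $s>0$, the densities $s_n^{-1}h((y-m_n)/s_n)$ tend to $s^{-1}h((y-m)/s)$ for every $y$, and Scheff\'e's lemma gives convergence in total variation.
\end{proof}

\section{Hints for future work}

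Two questions are not addressed here.
\begin{itemize}
\item The passage from \eqref{key} to \eqref{mart} requires $q_n$ to be known before $X_{n+1}$ is observed. Weights depending also on $X_{n+1}$ arise for unbalanced urns, some of which are c.i.d.\ \cite[Sect.~4.3]{CSS}. An analogue of \eqref{key} for such weights would be useful.
\item Parts (b) and (c) of Theorem \ref{lim} give no information when $\sum_n(1-q_n)=\infty$ and $\sum_n(1-q_n)^2<\infty$. This range includes the P\'olya weights $q_n=(n+c)/(n+1+c)$, with $c>0$, for which \cite{BDLPR} asks about the nature of $\mu$ in Example \ref{part}.
\end{itemize}

\end{document}
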